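\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\LARGE\bf A Short Proof for Incentivized Exploration\\ of Non-Stationary Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit incentivized exploration in non-stationary bandits, where paying an agent to explore inflates the reward that the agent reports. Chakraborty and Chen state that discounted UCB pulls a suboptimal arm $O(\sqrt{\beta_T T}\log T)$ times in expectation over $T$ rounds with $\beta_T$ breakpoints. We give a short proof that holds for every Lipschitz constant of the drift and imports only Hoeffding's lemma. The same proof gives their regret bound for sliding-window UCB. As by-products, we sharpen their compensation bound for the first algorithm and correct it for the second.
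\end{abstract}

\section{\textsc{Introduction}}

In the multi-armed bandit (MAB) problem, a learner repeatedly chooses one of $K$ arms and sees only the reward of that arm. On a recommendation platform, the learner (the principal) cannot pull arms directly. Its customers (the agents) prefer the arm with the best current rating and must be paid to try another. Payment inflates their reports, and the reports determine later payments.

Chakraborty and Chen \cite{cc} study this loop when the rewards also change over time. Their main result, Theorem~1 of \cite{cc}, says that discounted UCB (DUCB) keeps its usual regret rate under such drift. Their Theorem~2 says the same for sliding-window UCB (SWUCB). Each argument goes through the corresponding analysis of Garivier and Moulines \cite{gm}, which rests on a self-normalized deviation inequality proved by peeling. We ask: \textit{Is there one elementary argument that proves both bounds from scratch?}

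\medskip\noindent
\textbf{Contributions.} We give such an argument, based on three short lemmas.
\begin{enumerate}
\item The average drift of an arm is at most a constant times its confidence radius. This is a telescoping sum, valid for both ways of forgetting.
\item Discounted counts never fall below $1/8$. This caps the payments, and it also bounds the bias from old rewards in one line.
\item The noise is controlled by rounding the \emph{deviation} to a multiple of a fixed $\varepsilon$. A union bound over $2/\varepsilon$ events then replaces peeling over the random count.
\end{enumerate}
Section~\ref{app-main} contains the entire proof of both regret bounds. It uses no lemma of \cite{cc} or \cite{gm}, and it leaves the algorithms and their tuning unchanged. It also closes a gap in the treatment of drift in \cite{cc} (Remark~\ref{rem-gap}).

The other entries of Table~\ref{tab} are by-products, and the main proof does not depend on them. We do not treat the results of \cite{cc} on $\epsilon$-greedy and Thompson Sampling.

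\begin{table}[t]
\centering
\caption{Bounds proved here for the abruptly-changing (AC) and continuously-changing (CC) environments, as functions of $T$.}
\label{tab}
\scriptsize
\begin{tabular}{@{}lllll@{}}
\toprule
Env. & Algorithm & Theorem & Regret & Compensation\\
\midrule
AC & DUCB & \ref{thm-d}, \ref{thm-comp} & $O(\sqrt T\log T)$ & $O(\sqrt T\log T)$\\
AC & SWUCB & \ref{thm-sw}, \ref{thm-comp} & $O(\sqrt{T\log T})$ & $O(\sqrt{T\log T})$\\
CC & Restarted UCB1 & \ref{thm-cc} & $\tilde O(T^{2/3})$ & $\tilde O(T^{2/3})$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent
\textbf{Related Work.} Paid exploration was studied in a Bayesian model in \cite{fraz} and without priors in \cite{wh}. Liu et al.\ \cite{liu} introduced reward drift in the stationary setting. They bound each payment by the confidence radius and sum the radii, and our Lemma~\ref{lem-drift} is a weighted form of that step. The model is extended to metric spaces of arms in \cite{lip}.

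DUCB comes from \cite{ks} and SWUCB from \cite{gm}. We keep the comparison of indices from \cite{acf}. From \cite{gm} we keep the counting of pulls in blocks, the discarding of rounds after a breakpoint, and the exponential supermartingale. An additive slack $\varepsilon$ appears in the analysis of stationary UCB in \cite[Ch.~8]{ls}, where the union bound runs over sample sizes. Lemma~\ref{lem-noise} combines that slack with the standard device of a grid of Chernoff parameters. Restarting under a variation budget is due to \cite{bgz}.

A simplified analysis of discounting for parametric bandits, without incentives, is given in \cite{wzz}. It relies on a self-normalized inequality. Wu \cite{wu} shows that a widely used time-uniform form of that inequality fails. We need concentration only at fixed times.

Section~\ref{prelim} sets up the model and Section~\ref{results} states the results. The proofs are in the Appendix (Section~\ref{app}).

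\section{Preliminaries}\label{prelim}

\subsection{Non-stationary MAB Problem}

There are $K\ge2$ arms and $T\ge2$ rounds. In round $t$, arm $a$ has a true reward $X_t(a)\in[0,1]$ that is independent of the past and has deterministic mean $\mu_t(a)$. Let $a_t^*$ be an optimal arm, $\mu_t^*$ its mean, and $a_t$ the arm pulled. Define
\[
\tilde N_T(a)=\sum_{t=1}^T\mathbf 1\big(a_t=a,\ \mu_t(a)<\mu_t^*\big).
\]
The expected regret $\E\sum_t(\mu_t^*-\mu_t(a_t))$ is at most $\sum_a\E[\tilde N_T(a)]$. The gap $\Delta_a$ is the smallest positive value of $\mu_t^*-\mu_t(a)$ over $t\le T$, or $1$ if there is none.

\paragraph{Abruptly Changing Environment}
The reward distributions change in at most $\beta_T$ rounds, called breakpoints, where $1\le\beta_T\le T$.

\paragraph{Continuously Changing Environment}
The means satisfy $\sum_{t<T}\max_a|\mu_{t+1}(a)-\mu_t(a)|\le V_T$, where $0<V_T\le T/K$.

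\subsection{Discounted and Sliding-Window UCB}

Let $r_s$ be the reward reported in round $s$. In round $t$, each earlier round $s$ has a weight $w_{t,s}$. The two algorithms differ only in these weights and in a constant $\rho$:
\[
\begin{array}{llll}
 & w_{t,s} & \rho & h\\ \hline
\text{DUCB} & \gamma^{t-1-s} & 4\xi & \lfloor H/2\rfloor\\
\text{SWUCB} & \mathbf 1(t-s\le\tau) & \xi & \tau
\end{array}
\]
Here $\gamma\in(0,1)$ is the discount factor, $H=1/(1-\gamma)$, and $\tau\ge1$ is the window. We allow any $\xi\ge1/2$, while \cite{cc} takes $\xi>1/2$. The block length $h$ is used only in the analysis. Put
\begin{gather*}
N_t(a)=\!\!\sum_{s<t:\,a_s=a}\!\!w_{t,s},\qquad
\bar X_t(a)=\frac1{N_t(a)}\!\sum_{s<t:\,a_s=a}\!\!w_{t,s}r_s,\\
n_t=\sum_{s<t}w_{t,s},\quad b_t=\sqrt{\rho\log n_t},\quad
c_t(a)=\frac{b_t}{\sqrt{N_t(a)}}.
\end{gather*}
The principal recommends $a_t=t$ for $t\le K$. Afterwards it recommends an arm that maximizes the index $U_t(a)=\bar X_t(a)+c_t(a)$, which is $+\infty$ if $N_t(a)=0$.

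\subsection{Incentivized Exploration}

The agent prefers a greedy arm $g_t\in\arg\max_a\bar X_t(a)$. The principal pays $\chi_t=\bar X_t(g_t)-\bar X_t(a_t)$. The agent then pulls $a_t$ and reports $r_t=X_t(a_t)+\delta_t$, where $\delta_t=f_t(\chi_t)$. Reports are not truncated to $[0,1]$. The compensation for arm $a$ is $C_T(a)=\sum_{t:\,a_t=a}\chi_t$.

\begin{assumption}[\cite{liu,cc}]
Each $f_t$ is non-decreasing and $l$-Lipschitz, and $f_t(0)=0$.
\end{assumption}

We use only the consequence $0\le\delta_t\le l\chi_t$.

If $N_t(a_t)=0$, the payment rule involves an empty average, which \cite{cc} leaves undefined. For DUCB this happens only in the first $K$ rounds. We allow any payment in $[0,1]$ in such rounds. Any other fixed cap changes only the constants.

\section{Incentivized Exploration in Non-Stationary Bandits}\label{results}

\subsection{The Abruptly-Changing Environment}

We use the tuning of \cite{cc}, with arbitrary positive constants $\gamma_C$ and $\tau_C$:
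\[
\gamma=1-\frac1{\gamma_C}\sqrt{\frac{\beta_T}{T}},\qquad
\tau=\Big\lfloor\tau_C\sqrt{T\log T/\beta_T}\Big\rfloor .
\]

\begin{theorem}[DUCB Regret Bound]\label{thm-d}
Under DUCB, every arm $a$ satisfies
\[
\E[\tilde N_T(a)]\le\eta\,(1+l)^2\Big(\frac{\log T}{\Delta_a^2}+K\Big)\sqrt{\beta_TT},
\]
where $\eta$ depends only on $\xi$ and $\gamma_C$. In particular, $\E[\tilde N_T(a)]\le\tilde\eta\sqrt{\beta_TT}\log T$ with $\tilde\eta$ independent of $T$ and $\beta_T$.
\end{theorem}

\begin{theorem}[SWUCB Regret Bound]\label{thm-sw}
Under SWUCB, every arm $a$ satisfies
\[
\E[\tilde N_T(a)]\le\eta\,\frac{(1+l)^2}{\Delta_a^2}\sqrt{\beta_TT\log T},
\]
where $\eta$ depends only on $\xi$ and $\tau_C$.
\end{theorem}

These are Theorems 1 and 2 of \cite{cc}, with the dependence on the instance made explicit. The term $K$ arises only in a range of parameters where it bounds $T$ itself. The resulting bound on the total regret is therefore linear in $K$, as it is without drift.

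\begin{remark}\label{rem-gap}
Lemma~2 of \cite{cc} bounds the average drift under DUCB by $2l\sqrt{\xi\log n_t}$, which does not shrink as the arm is sampled. The argument that follows it needs $\Delta_a>4l\sqrt{\xi\log n_t}$, and this fails for fixed $l>0$ as $n_t$ grows. For SWUCB, the bound in Lemma~5 of \cite{cc} is at least $l^2\xi T\log\tau$. Lemmas~\ref{lem-drift} and~\ref{lem-floor} below supply the decaying drift bound that both theorems need.
\end{remark}

For the compensation we assume that the memory is not too short:
\begin{equation}\label{memory}
h\ge4K(1+6l)^2\ \text{ (DUCB)},\qquad h\ge2\ \text{ (SWUCB)}.
\end{equation}
This holds once $T/\beta_T$ exceeds a constant. It holds for all $\beta_T\le T$ if $\gamma_C$ and $\tau_C$ are large enough constants.

\begin{theorem}[Compensation]\label{thm-comp}
Assume \eqref{memory}, and let the optimal arm be unique in every round. Then $\E[C_T(a)]$ is $O(\sqrt{\beta_TT}\log T)$ under DUCB and $O(\sqrt{\beta_TT\log T})$ under SWUCB. The constants depend only on $K$, $l$, $\xi$, $\min_i\Delta_i$ and the tuning constant.
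\end{theorem}

The first bound improves on the $O(\beta_T^{3/2}\sqrt T\log^{3/2}T)$ of \cite[Theorem~3]{cc}. For SWUCB, \cite[Theorem~4]{cc} states $O(\beta_T^{7/4}T^{1/4}\log^{3/4}T)$. That bound cannot hold with the above window, even without drift.

\begin{theorem}[SWUCB Compensation Lower Bound]\label{thm-low}
There are instances with $K=2$, $\beta_T=1$, $l=0$ and gaps equal to $1$ on which SWUCB pays $\Omega(\sqrt{T/\log T})$.
\end{theorem}

\subsection{The Continuously-Changing Environment}

Here the principal runs UCB1 and resets all statistics every $\sigma$ rounds. The same lemmas give the UCB1 cases of Theorems 5 and 6 of \cite{cc}, with no assumption on the gaps.

\begin{theorem}[Restarted UCB1]\label{thm-cc}
Suppose that $\sigma=\lceil(T/V_T)^{2/3}(K\log T)^{1/3}\rceil\le T$. Then the expected regret and the total compensation are both at most
\[
\eta\,(1+l)(KV_T\log T)^{1/3}T^{2/3},
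\]
where $\eta$ is an absolute constant.
\end{theorem}

\section{Conclusion}

Under both discounting and sliding windows, reward drift widens the confidence interval of an arm by only a constant factor. The usual comparison of indices then gives the regret bounds of \cite{cc}, and a finite union bound supplies all the concentration it needs. The drift bound depends on payments being at most the confidence radius, so randomized rules such as Thompson Sampling need a different argument.

\section{Appendix}\label{app}

\subsection{Material for Theorems 1 and 2}\label{app-main}

We assume \eqref{memory} until the last step of the proof. Split the empirical average into mean, noise and drift,
\[
\bar X_t(a)=M_t(a)+Z_t(a)+D_t(a),
\]
by replacing $r_s$ in its definition with $\mu_s(a)$, $X_s(a)-\mu_s(a)$ and $\delta_s$, respectively. Then $M_t(a)+Z_t(a)\in[0,1]$, $|Z_t(a)|\le1$ and $D_t(a)\ge0$.

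Two observations are used throughout. First, $w_{t,s}\ge1/2$ whenever $t-s\le h$. For DUCB this follows from $\gamma^h\ge1-h/H\ge1/2$. So the $m$-th pull of an arm within $h$ consecutive rounds is made at count at least $(m-1)/2$. Hence, for every $A\ge0$,
\begin{equation}\label{count}
\begin{gathered}
\text{among $h$ consecutive rounds $t$, at most $2A+1$}\\
\text{have $a_t=a$ and $N_t(a)\le A$.}
\end{gathered}
\end{equation}
Second, if $N_t(a_t)>0$, then $t>K$ and all counts are positive. In that case $U_t(a_t)\ge U_t(g_t)$ gives
\begin{equation}\label{pay}
0\le\chi_t\le c_t(a_t)-c_t(g_t).
\end{equation}

We begin with the drift. Call round $s$ \emph{regular} if $N_s(a_s)=0$ or $N_s(a_s)\ge1/8$.

\begin{lemma}\label{lem-drift}
If $t>K$ and all rounds before $t$ are regular, then $D_t(a)\le6l\,c_t(a)$ whenever $N_t(a)>0$.
\end{lemma}

\begin{proof}
Every regular round $s\le t$ satisfies
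\begin{equation}\label{pay2}
\chi_s\le\frac{3b_t}{\sqrt{1+N_s(a_s)}}.
\end{equation}
If $N_s(a_s)\ge1/8$, this follows from \eqref{pay} and $b_s\le b_t$. If $N_s(a_s)=0$, then $\chi_s\le1\le3b_t$, because $n_t\ge3/2$ and $\rho\ge1/2$.

Let $s_1<\dots<s_m$ be the pulls of $a$ that have positive weight in round $t$, and let $P_i=\sum_{j\le i}w_{t,s_j}$. Weights are at most $1$ and do not increase with age, so $P_i\le1+N_{s_i}(a)$. Therefore
\[
N_t(a)D_t(a)\le3lb_t\sum_{i=1}^m\frac{P_i-P_{i-1}}{\sqrt{P_i}}\le6lb_t\sqrt{P_m},
\]
since the $i$-th summand is at most $2(\sqrt{P_i}-\sqrt{P_{i-1}})$. Divide by $P_m=N_t(a)$.
\end{proof}

Under SWUCB the counts are integers, so every round is regular. The next lemma shows that every round is regular under DUCB too.

\begin{lemma}\label{lem-floor}
Under DUCB, $N_t(a)\ge1/8$ for all arms $a$ and all $t>K$.
\end{lemma}

\begin{proof}
Suppose that $t>K$ is the first round in which some arm $a$ has $N_t(a)<1/8$. All earlier rounds are then regular. The initial pull of $a$ now has weight below $1/8\le\gamma^{3h}$, so $t>3h$.

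Let $t-h\le s<t$. Then $s>2h>K$ and $n_s\ge h/2\ge4$, so $b_s\ge1$. Also $N_s(a)\le\gamma^{-h}N_t(a)<1/4$. By Lemma~\ref{lem-drift},
\[
2b_s<U_s(a)\le U_s(a_s)\le1+\frac{(1+6l)\,b_s}{\sqrt{N_s(a_s)}}.
\]
Thus $N_s(a_s)\le(1+6l)^2$ in each of these $h$ rounds. Summing \eqref{count} over the arms gives $h\le3K(1+6l)^2$, which contradicts \eqref{memory}.
\end{proof}

We turn to the noise. Given $\varepsilon>0$, call arm $a$ \emph{noisy} in round $t>K$ if $N_t(a)>0$ and $|Z_t(a)|>c_t(a)+\varepsilon$.

\begin{lemma}\label{lem-noise}
Arm $a$ is noisy in round $t$ with probability at most $2/(\varepsilon n_t^{2\rho})\le2/(\varepsilon n_t)$.
\end{lemma}

\begin{proof}
Write $N,Z,c$ for $N_t(a),Z_t(a),c_t(a)$, with $Z=0$ if $N=0$. Hoeffding's lemma \cite{hoef} states that $\E e^{\lambda(X-\E X)}\le e^{\lambda^2/8}$ for $X\in[0,1]$ and real $\lambda$. Fix a real $x$. Apply the lemma conditionally in each round $s<t$, with $\lambda=4xw_{t,s}\mathbf 1(a_s=a)$. Since $w_{t,s}^2\le w_{t,s}$, we obtain
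\[
\E\exp\big(N(4xZ-2x^2)\big)\le1.
\]
By Markov's inequality, the event
\[
E_x=\{N(4xZ-2x^2)\ge2b_t^2\}
\]
has probability at most $e^{-2b_t^2}=n_t^{-2\rho}$.

If $a$ is noisy, round $Z$ toward zero to a multiple $x$ of $\varepsilon$. Then $0<c\le|x|\le1$ and $xZ\ge x^2$, so
\[
N(4xZ-2x^2)\ge2Nx^2\ge2Nc^2=2b_t^2 .
\]
Hence $E_x$ occurs for one of the at most $2/\varepsilon$ nonzero multiples of $\varepsilon$ in $[-1,1]$.
\end{proof}

\medskip\noindent
\textit{Proof of Theorems \ref{thm-d} and \ref{thm-sw}.}
Put $\Delta=\Delta_a$ and $\varepsilon=\Delta/8$. Let $d=\tau$ for SWUCB and $d=\lceil H\log(8H/\varepsilon)\rceil$ for DUCB, so that $d\ge h$. Call round $t$ \emph{settled} if $t>d$ and the means are constant over rounds $t-d,\dots,t$. At most $(\beta_T+1)d$ rounds are unsettled.

In a settled round, $n_t\ge h/2$, and every arm $i$ with positive count has $|M_t(i)-\mu_t(i)|\le\varepsilon$. Indeed, for SWUCB the difference is zero. For DUCB the rounds before $t-d$ have total weight at most $H\gamma^d\le\varepsilon/8$, while $N_t(i)\ge1/8$ by Lemma~\ref{lem-floor}.

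Consider a settled round in which $a$ is suboptimal and is pulled with $N_t(a)>0$. If neither $a$ nor $a_t^*$ is noisy, Lemma~\ref{lem-drift} gives
\begin{align*}
\mu_t^*-2\varepsilon&\le U_t(a_t^*)\le U_t(a)\\
&\le\mu_t(a)+2\varepsilon+(2+6l)c_t(a).
\end{align*}
Hence $(2+6l)c_t(a)\ge\Delta/2$. As $n_t\le T$, this implies
\begin{equation}\label{small}
N_t(a)\le A:=\frac{16(1+3l)^2\rho\log T}{\Delta^2}.
\end{equation}
So every suboptimal pull of $a$ is in an unsettled round, or satisfies \eqref{small}, or is in a settled round where $a$ or $a_t^*$ is noisy. By \eqref{count} and Lemma~\ref{lem-noise},
\begin{equation}\label{master}
\E[\tilde N_T(a)]\le(\beta_T+1)d+\Big\lceil\frac Th\Big\rceil(2A+1)+\frac{64\,T}{\Delta h}.
\end{equation}

For DUCB we have $H=\gamma_C\sqrt{T/\beta_T}$, $h\ge H/4$ and $d=O(H\log(T/\Delta))$. Each term of \eqref{master} is then $O((1+l)^2\Delta^{-2}\sqrt{\beta_TT}\log T)$. For SWUCB we have $d=h=\tau$, and each term is $O((1+l)^2\Delta^{-2}\sqrt{\beta_TT\log T})$.

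Finally, if \eqref{memory} fails, the bound $\tilde N_T(a)\le T$ suffices. For DUCB we then have $H<12K(1+6l)^2$ and $T=(H/\gamma_C)\sqrt{\beta_TT}$. For SWUCB we have $T\log T<4\beta_T/\tau_C^2$, so $T=O(\sqrt{\beta_TT})$. \hfill$\blacksquare$

\subsection{Proof for Theorem 3}

We may assume $T>K$, since otherwise $C_T(a)\le1$. Define $\varepsilon$, $d$ and $A$ as above with $\Delta=\min_i\Delta_i$, and put $b=b_T$. Cut the horizon into blocks of length $h$. By \eqref{pay2}, every pull costs at most $3b$, and the $m$-th pull of $a$ in a block costs at most $3b\sqrt{2/m}$. So its first $m$ pulls in a block cost at most $9b\sqrt m$.

We claim that in a settled round with no noisy arm, every paid pull of $a$ satisfies \eqref{small}. Only the case $a=a_t^*$ with $N_t(a)>0$ is new. In that case $g_t$ is suboptimal, and $c_t(g_t)\le c_t(a)$ by \eqref{pay}. Therefore
\begin{align*}
0<\chi_t&\le-\Delta+4\varepsilon+(1+6l)c_t(g_t)+c_t(a)\\
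&\le-\Delta/2+(2+6l)c_t(a),
\end{align*}
which gives \eqref{small}. Such pulls are thus among the first $2A+1$ pulls of $a$ in their block.

At most $(\beta_T+1)(d/h+2)$ blocks contain an unsettled round. By Lemma~\ref{lem-noise}, the expected number of settled rounds with a noisy arm is at most $32KT/(\Delta h)$. Consequently,
\begin{align*}
\E[C_T(a)]\le{}&9b\sqrt h\,(\beta_T+1)(d/h+2)\\
&+9b\lceil T/h\rceil\sqrt{2A+1}+\frac{96\,bKT}{\Delta h}.
\end{align*}
The second line is $O(\lceil T/h\rceil\log T)$. For DUCB, $d/h=O(\log h)=O(\sqrt h)$, so the first line is $O(\beta_Th\sqrt{\log T})$. For SWUCB, $d=h$ and $b^2\le\xi\log h$, so it is $O(\beta_Th)$. Substituting $h$ gives both bounds. \hfill$\blacksquare$

\subsection{Proof for Theorem 4}

Take $f_t=0$. Let $X_t(1)=1$ and $X_t(2)=0$ for $t<T$, and swap the rewards in round $T$. For $t>\tau$ we have $b_t=b:=\sqrt{\xi\log\tau}$. If $T$ is large, then $b>1+b/\sqrt{\tau-1}$, so arm $2$ is pulled whenever $t>\tau$ and $N_t(2)\le1$.

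In particular, any $\tau+1$ consecutive rounds after round $\tau$ contain a pull of arm $2$. If it is made at a positive count, it costs $1$. Otherwise the count is $1$ in the next round, and arm $2$ is pulled again at cost $1$. Hence
\[
C_T(2)\ge\Big\lfloor\frac{T-\tau}{\tau+2}\Big\rfloor=\Omega\big(\sqrt{T/\log T}\big).
\]
\hfill$\blacksquare$

\subsection{Proof for Theorem 5}

Fix a batch, number its rounds from $1$, and let $V$ be the variation of the means inside it. Within the batch, UCB1 is SWUCB with $\xi=2$ and $\tau=T$, so Lemmas~\ref{lem-drift} and~\ref{lem-noise} apply. Also $|M_t(i)-\mu_t(i)|\le V$ for $t>K$.

Take $\varepsilon=\sigma^{-1/2}$. The expected number of rounds with a noisy arm is at most $\sqrt\sigma\sum_{n\ge K}2K/n^4\le\sqrt\sigma$. In every other round $t>K$, comparing indices as before gives
\[
\mu_t^*-\mu_t(a_t)\le2V+2\varepsilon+(2+6l)c_t(a_t).
\]
Summing arm by arm and using the Cauchy--Schwarz inequality,
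\[
\sum_{t>K}c_t(a_t)\le2\sqrt{2K\sigma\log T}.
\]
The initial rounds add at most $\min(K,\sigma)\le\sqrt{K\sigma}$ to the regret and to the compensation. So the batch has expected regret at most $2\sigma V+O((1+l)\sqrt{K\sigma\log T})$. By \eqref{pay}, its compensation is $O(\sqrt{K\sigma\log T})$.

There are at most $2T/\sigma$ batches, so both totals are at most
\[
2\sigma V_T+O\big((1+l)\,T\sqrt{K\log T/\sigma}\big).
\]
Substituting $\sigma$ proves the theorem. \hfill$\blacksquare$

\end{document}
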